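# Isolating trees and mind changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merkle and Stephan showed that an EX-learner gains power when it is given an index $e$ of a strongly recursive tree on which the target function is isolated. We ask how many mind changes are needed to exploit such a tree, and we determine the exact threshold. For every $n$, a class that is learnable from isolating trees with $n$ mind changes is learnable with $n$ mind changes from the data alone. In a Kolmogorov numbering, $o(e)$ mind changes yield no class outside EX, even if the bound depends on the target. On the other hand, for every $\varepsilon>0$ some class is learnable from isolating trees with $\varepsilon e$ mind changes, although without trees no finite team of BC-learners learns it.

## 1. Introduction

In Gold's model of inductive inference [5,8], a machine reads longer and longer prefixes of a recursive function $f$ and proposes programs for it. The machine EX-learns $f$ if its outputs stabilize on a program for $f$, and it BC-learns $f$ if all but finitely many of its outputs are programs for $f$. The classes that can be EX-learned with at most $n$ mind changes form $\mathrm{EX}_n$, and finite learning is the case $\mathrm{FIN}=\mathrm{EX}_0$. A finite team of machines learns a class if each function in the class is learned by some member.

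The class of all recursive functions is not learnable in any of these models, but additional information can change this. Freivalds and Wiehagen [6] proved that an upper bound on an index of $f$ suffices to EX-learn every recursive $f$. Case et al. [4] considered learners that receive an index of a strongly recursive tree on which $f$ is isolated. They proved that this information makes the class of all recursive functions BC-learnable but not EX-learnable. Merkle and Stephan [11, Theorem 8.1] then found a class outside EX that becomes EX-learnable when such a tree is supplied. They give no bound on the mind changes of their learner. Their class is also close to EX, since their proof shows that a team of two EX-learners learns it without any tree.

How often must a learner change its mind before an isolating tree is of any use? This question does not seem to have been considered. One might expect that no mind change is needed. An upper bound on an index already helps a finite learner, and so does an index of a tree with finitely many infinite branches, one of which is $f$ (Remark 3.3). Such effects go back to Friedberg [7]. The information carried by bounds on indices has since been analyzed by Hoyrup and Rojas [9] and by Brattka [3].

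Isolating trees behave differently. We prove that they add nothing to FIN or to any $\mathrm{EX}_n$, so they do not save even one mind change. No effectivity or density assumption is made on the class to be learned.

Next we let the number of mind changes grow with the index $e$ of the tree. Here the size of indices matters, so we work in a Kolmogorov numbering. If the learner makes $o(e)$ mind changes on each single function of a class, then the class is in EX. If one such bound holds throughout the class, then the class is even in some $\mathrm{EX}_n$.

Finally we show that this threshold is exact. For every nondecreasing recursive $h$ that is not $o(e)$, some class is learnable from isolating trees with $h(e)$ mind changes but is not learnable by any finite team of BC-learners, even with a fixed finite number of anomalies. This strengthens the theorem of Merkle and Stephan. It also yields a dichotomy: under a nondecreasing recursive bound on mind changes, isolating trees either can be replaced by constantly many mind changes or lead beyond all finite teams.

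## 2. Notation and auxiliary facts

Strings are finite sequences of natural numbers, $\lambda$ is the empty string, and $\preceq$ is the prefix relation. For $\sigma\ne\lambda$, the string $\sigma^-$ is $\sigma$ without its last entry. The norm $\|\sigma\|$ is the length $|\sigma|$ plus the sum of the entries, so only finitely many strings have a given norm. All classes to be learned consist of total recursive functions from $\mathbb N$ to $\mathbb N$.

We fix an acceptable numbering $\varphi$. Thus for every effective enumeration $\psi$ of partial recursive functions there is a recursive $t$ with $\varphi_{t(n)}=\psi_n$. If $t$ can always be chosen with $t(n)=O(n)$, then $\varphi$ is a *Kolmogorov numbering*, also called an optimal Gödel numbering [12]. We assume this only where it is stated.

The notions concerning trees are those of [11]. A *tree* $T$ is a set of strings closed under prefixes, and $f$ is *on* $T$ if $T$ contains all prefixes of $f$. The function $f$ is *isolated* on $T$ if for some $\sigma\preceq f$, it is the unique function on $T$ extending $\sigma$ and every node of $T$ extending $\sigma$ has finitely many immediate successors. A *strongly recursive index* of $T$ is a program that decides both $T$ and
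$$\mathrm{Cl}[T]=\{\rho z:(\exists y\ge z)\,[\rho y\in T]\}.$$
We say that $e$ *isolates* $f$ if $e$ is a strongly recursive index of a tree on which $f$ is isolated.

A *learner* is a total recursive map from strings to $\mathbb N\cup\{?\}$ that never returns to "?" after it has output a number. Totality is no restriction, since a machine can be delayed without adding mind changes. A learner $L$ makes a *guess* at $\sigma$ if $L(\sigma)\in\mathbb N$ and either $\sigma=\lambda$ or $L(\sigma)\ne L(\sigma^-)$. Each guess after the first is a *mind change*. The *$d$-truncation* of $L$ copies $L$ until its $d$th guess and then keeps that guess. Unless stated otherwise, learning means EX-learning.

**Definition 2.1.** A *tree learner* is a uniformly recursive sequence $M=(M_e)_{e\in\mathbb N}$ of learners. It *learns $\mathcal S$ from trees* if $M_e$ learns $f$ whenever $f\in\mathcal S$ and $e$ isolates $f$. The classes learnable in this way form TEX. If in addition $M_e$ makes at most $h(e)$ mind changes on $f$ for all such $e$ and $f$, then $\mathcal S\in\mathrm{TEX}_h$. For constant $h=n$ we write $\mathrm{TEX}_n$.

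We build trees in the manner of the proof of [11, Theorem 7.4]. A string or function *violates* the nonempty string $\rho y$ if it extends $\rho z$ for some $z\ne y$. Given an effective enumeration $D_0\subseteq D_1\subseteq\cdots$ of a set $D$ of nonempty strings by finite sets, let
$$T[D]=\{\tau:\tau\text{ violates no member of }D_{\|\tau\|}\}.$$

**Lemma 2.2.** *The set $T[D]$ is a strongly recursive tree, uniformly in the enumeration of $D$. A function $f$ is on $T[D]$ if and only if it violates no member of $D$. If $f$ is on $T[D]$ and almost all prefixes of $f$ are in $D$, then $f$ is isolated on $T[D]$.*

**Proof.** The set $T=T[D]$ is recursive. It is closed under prefixes because violations persist and norms grow under extension. Suppose that $\rho z\notin T$, so $\rho z$ violates some $\eta\in D_{\|\rho z\|}$. Then every $\rho y$ with $y\ge z$ and $\rho y\ne\eta$ also violates $\eta$ and is outside $T$. Hence at most one further string has to be tested to decide whether $\rho z\in\mathrm{Cl}[T]$.

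The second assertion holds because the prefixes of $f$ have unbounded norm.

For the third, choose $\sigma\preceq f$ such that all longer prefixes of $f$ are in $D$. Let $\sigma\preceq\rho\preceq f$ and choose $s$ with $\rho f(|\rho|)\in D_s$. Every node of $T$ that extends some $\rho z$ with $z\ne f(|\rho|)$ has norm less than $s$, so there are only finitely many such nodes. Thus $T$ is finitely branching above $\sigma$ and has no infinite branch there other than $f$. $\square$

The next lemma allows a construction of trees to use the indices of the trees it constructs.

**Lemma 2.3.** *Suppose that an effective procedure turns each program for a recursive sequence $e_0,e_1,\dots$ of numbers into a uniformly strongly recursive sequence $T_0,T_1,\dots$ of trees. Then for some input, every $e_i$ is a strongly recursive index of $T_i$. If $\varphi$ is a Kolmogorov numbering, one can also achieve $e_i=O(i)$.*

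**Proof.** Let $\psi_{2^a(2i+1)-1}(x)=\varphi_a(\langle i,x\rangle)$, and let $t$ translate $\psi$ into $\varphi$. For each $a$, apply the procedure to the sequence $e_i^a=t(2^a(2i+1)-1)$ and obtain trees $T_i^a$. By the Recursion Theorem there is an $a$ such that for every $i$, the function $x\mapsto\varphi_a(\langle i,x\rangle)$ decides $T_i^a$ and $\mathrm{Cl}[T_i^a]$. This function has index $e_i^a$. If $t(n)=O(n)$, then $e_i^a=O(i)$. $\square$

We also need two voting arguments of a kind familiar from probabilistic and team learning [1,13]. On input $x$, the *majority program* of a finite list of programs runs all of them, and it outputs $y$ once more than half of the entries have done so. An entry "?" is treated as a program that never halts.

**Lemma 2.4.** *Let $c,d\ge1$, and consider learners that make at most $d$ guesses on every function.*

(a) *There is an $N$ such that any $N$ of them can be effectively combined into a learner that makes at most $d$ guesses on every function and learns each function learned by at least $N-c$ of them.*

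(b) *Any $6c$ of them can be combined, effectively also in $c$ and $d$, into a learner that makes at most $6d$ guesses on every function and learns each function learned by at least $4c$ of them.*

**Proof.** In both parts the new learner starts with "?" and changes its output only at the moments specified.

(a): Let $t_{d+1}=1$, let $t_r=2(t_{r+1}+c)$ for $r=d,\dots,1$, and let $N=t_1+c$. The new learner keeps track of the largest $r\in\{1,\dots,d\}$ such that at least $t_r$ learners have made an $r$th guess. When this number first exists, and whenever it increases, the learner outputs the majority program of the $r$th guesses of $t_r$ such learners. This happens at most $d$ times.

Suppose that all but at most $c$ learners learn $f$. Then $r$ eventually exists on $f$. For its final value, fewer than $t_{r+1}$ learners ever make an $(r+1)$st guess. A selected guess is wrong only if its learner guesses again or fails to learn $f$. So fewer than $t_{r+1}+c=t_r/2$ selected guesses are wrong, and the majority program computes $f$.

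(b): Let $g\le6cd$ be the total number of guesses made so far. Whenever $\lfloor g/c\rfloor$ reaches a new positive value, output the majority program of the $6c$ current outputs. This happens at most $6d$ times, and it happens at least once if $4c$ learners learn $f$. After the last such moment fewer than $c$ guesses are made. At that moment, therefore, more than $3c$ learners already output a program for $f$. $\square$

## 3. Constantly many mind changes

For a learner $L$, let $G(L,d)$ be the set of all $j$ such that $\varphi_j$ is total and $L$ learns it with at most $d$ guesses. This set is $\Pi^0_2$, uniformly in $L$ and $d$. Indeed, $j\in G(L,d)$ if and only if

- $\varphi_j$ is total,
- $L$ makes at most $d$ guesses along each prefix of $\varphi_j$, and
- for every $x$ there is a $\tau\preceq\varphi_j$ with $|\tau|\ge x$ such that $L(\tau)$ is a program that halts and agrees with $\varphi_j$ on $0,\dots,x$.

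A *candidate* is a pair $(\sigma,j)$ of a string and a program. It is a candidate *on* $f$ if $\sigma\preceq f$, and it is *correct* on $f$ if moreover $\varphi_j=f$.

The following lemma is the main tool. As in the theorem of Kreisel, Lacombe and Shoenfield [10] and in [9], we obtain a response from a machine by making its input legitimate in case the response never comes. Here this means narrowing a tree along a candidate, which may cut off the target if the candidate is wrong. We limit the damage by using many trees and narrowing only one of them at each level.

**Lemma 3.1.** *From a finite nonempty set $I$, indices of $\Pi^0_2$ sets $R_i$ for $i\in I$, and an enumeration of a set $C$ of candidates, one can effectively construct strongly recursive trees $T_i$, $i\in I$, such that the following holds for every function $f$.*

(a) *If $C$ contains at most $c$ candidates on $f$, then $f$ is on $T_i$ for all but at most $c$ of the $i\in I$.*

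(b) *Let $(\sigma,j)\in C$ be correct on $f$. If $j\in R_i$ for every $i$ such that $f$ is isolated on $T_i$, then $j\in R_i$ for every $i$ such that $f$ is on $T_i$.*

**Proof.** Write $j\in R_i\Leftrightarrow\forall x\,\exists s\,Q(i,j,x,s)$ with $Q$ recursive. We enumerate sets $D^i$ and let $T_i=T[D^i]$. Each candidate $(\sigma,j)\in C$ starts one process, and all processes are dovetailed.

The process of $(\sigma,j)$ has a counter $m$, which starts at $|\sigma|$ and is never reset. It treats the pairs $(x,i)\in\mathbb N\times I$ one after another in lexicographic order. To treat $(x,i)$, it repeats the following round.

1. Increase $m$ by one and wait until the string $\eta=\varphi_j(0)\cdots\varphi_j(m-1)$ has been computed. If $\sigma\not\preceq\eta$, stop forever.
2. Put $\eta$ into $D^i$.
3. End the treatment of $(x,i)$ if $Q(i,j,x,s)$ holds for some $s\le m$, or if $\eta$ violates a string that has already been put into $D^i$.

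(a): The process of $(\sigma,j)$ enumerates only prefixes of $\varphi_j$ that properly extend $\sigma$. It enumerates each of them at most once, into just one of the sets $D^i$. If $f$ violates such a string $\rho y$, then $\sigma\preceq\rho\preceq f$, and $|\rho|$ is the first place where $\varphi_j$ differs from $f$. Hence $f$ violates at most one string enumerated by this process, and it violates none unless $(\sigma,j)$ is a candidate on $f$. Now apply Lemma 2.2.

(b): Since $\sigma\preceq f=\varphi_j$, the process of $(\sigma,j)$ completes every round it begins. Suppose that the treatment of some $(x,i)$ never ends. Then $Q(i,j,x,s)$ fails for all $s$, so $j\notin R_i$. Moreover, $f$ violates no member of $D^i$, since a violation would eventually be noticed in step 3. Finally, step 2 puts almost all prefixes of $f$ into $D^i$. By Lemma 2.2, $f$ is isolated on $T_i$, and this contradicts the assumption of (b).

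So every treatment ends. If $f$ is on $T_i$, the treatment of $(x,i)$ can end only because an $s$ with $Q(i,j,x,s)$ is found. This holds for every $x$, hence $j\in R_i$. $\square$

With this lemma, a tree learner can shorten a list of candidates that arrive while the data are being read. We apply this along an infinite chain of learners, the $k$th of which merges the program $k$ with the guesses of its successor.

**Theorem 3.2.** *For every $n$, we have $\mathrm{TEX}_n=\mathrm{EX}_n$. In particular, a class is finitely learnable from trees if and only if it is in FIN.*

**Proof.** ($\supseteq$): Ignore the tree.

($\subseteq$): Let $M$ witness $\mathcal S\in\mathrm{TEX}_n$. Put $d=n+1$ and $c=d+1$, and take $N$ from Lemma 2.4(a). Split $\mathbb N$ into the blocks $I_k=\{kN,\dots,(k+1)N-1\}$.

Let a recursive sequence $e_0,e_1,\dots$ be given. Let $L_k$ be the learner that Lemma 2.4(a) yields for the $d$-truncations of the learners $M_{e_i}$, $i\in I_k$. Put
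$$C_k=\{(\lambda,k)\}\cup\{(\sigma,L_{k+1}(\sigma)):L_{k+1}\text{ makes a guess at }\sigma\}.$$
This set contains at most $c$ candidates on any function. Construct the trees $T_i$, $i\in I_k$, by applying Lemma 3.1 to $C_k$ and the sets $R_i=G(M_{e_i},d)$. All of this is effective in the sequence and in $k$. By Lemma 2.3 we can therefore fix the sequence so that each $e_i$ is a strongly recursive index of $T_i$.

We claim that for all $f\in\mathcal S$ and all $k$,
$$\text{if }C_k\text{ contains a correct candidate on }f,\text{ then }L_k\text{ learns }f.\tag{1}$$
Let $(\sigma,j)$ be such a candidate and let $i\in I_k$. If $f$ is isolated on $T_i$, then $e_i$ isolates $f$, so $j\in R_i$ by the choice of $M$. By Lemma 3.1(b), we have $j\in R_i$ whenever $f$ is on $T_i$. By Lemma 3.1(a), this covers at least $N-c$ of the $i\in I_k$. For these $i$ the $d$-truncation of $M_{e_i}$ learns $f$. Hence $L_k$ learns $f$, which proves (1).

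Now let $f\in\mathcal S$ and choose $k$ with $f=\varphi_k$. The candidate $(\lambda,k)\in C_k$ is correct, so $L_k$ learns $f$. If $L_{l+1}$ learns $f$, then its last guess on $f$ gives a correct candidate in $C_l$, so $L_l$ learns $f$ by (1). By downward induction, $L_0$ learns $f$. Thus $L_0$ learns $\mathcal S$ with at most $n+1$ guesses. $\square$

**Remark 3.3.** Theorem 3.2 fails for two closely related kinds of information, by a variant of Friedberg's example [7,9]. For each $n$, choose $w\ge1$ such that $f_n=0^n1^w0^\infty$ has no index $\le n$ and lies on no tree that has a strongly recursive index $\le n$ and only finitely many infinite branches. This is possible because only finitely many functions are excluded.

The class $\{0^\infty,f_0,f_1,\dots\}$ is not in FIN, since a correct guess for $0^\infty$ made at $0^n$ is wrong for $f_n$. Suppose, however, that the learner receives a number $e$ that bounds an index of the target, or that is an index of a tree with finitely many infinite branches among which is the target. Then the target $f_n$ is possible only for $n<e$. If the first $e$ values are $0$, the learner can guess $0^\infty$. Otherwise it waits for the end of the block of ones, which determines the target.

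## 4. Sublinearly many mind changes

Throughout this section $\varphi$ is a Kolmogorov numbering. We now let the blocks grow geometrically. A second change is needed for bounds that depend on the target: if a block fails, this must become visible after finitely many data.

**Theorem 4.1.** *For every tree learner $M$ there is an $\varepsilon>0$ with the following property. For $b\in\mathbb N$, let $\mathcal S_b$ be the class of all recursive $f$ such that for every $e$ that isolates $f$, the learner $M_e$ learns $f$ with at most $\varepsilon e+b$ mind changes. Then*

(a) *$\mathcal S_b\in\mathrm{EX}_{24(b+1)}$ for every $b$,*

(b) *$\bigcup_b\mathcal S_b\in\mathrm{EX}$.*

**Proof.** Let $c_k=13\cdot2^k$ and $I_k=\{i:6c_k\le i<12c_k\}$. These blocks are pairwise disjoint, and $I_k$ has $6c_k$ members.

Let a recursive sequence $e_0,e_1,\dots$ be given. Let $L_k$ be the learner that Lemma 2.4(b) yields for the $2^k$-truncations of the learners $M_{e_i}$, $i\in I_k$. It makes at most $6\cdot2^k$ guesses on every function. The set
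$$C_k=\{(\lambda,j):j\le k\}\cup\{(\sigma,L_{k+1}(\sigma)):L_{k+1}\text{ makes a guess at }\sigma\}$$
therefore contains at most $k+1+12\cdot2^k\le c_k$ candidates on any function.

Say that $i\in I_k$ *overruns* on a function or string if $M_{e_i}$ makes more than $2^k$ guesses along it. Say that $I_k$ is *overloaded* on it if more than $c_k$ members of $I_k$ overrun. For $i\in I_k$ let
$$R_i=G(M_{e_i},2^k)\cup\{j:\varphi_j\text{ is total, }i\text{ overruns on }\varphi_j,\text{ and }I_k\text{ is not overloaded on }\varphi_j\}.$$
Overrunning and overloading are witnessed by finite prefixes, so these sets are uniformly $\Pi^0_2$.

Construct the trees $T_i$, $i\in I_k$, by applying Lemma 3.1 to $C_k$ and these sets. For the finitely many $i$ that lie in no block, let $T_i=\{\lambda\}$. By Lemma 2.3, fix the sequence and a constant $\gamma\ge1$ such that each $e_i$ is a strongly recursive index of $T_i$ and $e_i\le\gamma i$ for $i\ge1$. Let $\varepsilon=1/(312\gamma)$. Since $i<156\cdot2^k$ for $i\in I_k$, we have
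$$\varepsilon e_i<2^{k-1}\quad\text{for all }i\in I_k.\tag{2}$$

*Claim. Let $f\in\mathcal S_b$ and let $C_k$ contain a correct candidate on $f$. Assume that $2^k\ge2b+2$ or that $I_k$ is not overloaded on $f$. Then $I_k$ is not overloaded on $f$, and $L_k$ learns $f$.*

To prove the claim, let $(\sigma,j)\in C_k$ be correct on $f$. Consider an $i\in I_k$ such that $f$ is isolated on $T_i$. Then $M_{e_i}$ learns $f$ with at most $\varepsilon e_i+b+1$ guesses. Under the first assumption this number is at most $2^k$ by (2), so $j\in R_i$. Under the second assumption, $j$ lies in the first part of $R_i$ if $i$ does not overrun, and in the second part if it does.

Lemma 3.1 now shows that $j\in R_i$ for all but at most $c_k$ of the $i\in I_k$. If $I_k$ were overloaded on $f$, more than $c_k$ members would overrun, and $j\notin R_i$ would hold for each of them. So $I_k$ is not overloaded. It follows that at least $4c_k$ members $i$ satisfy $j\in R_i$ and do not overrun. For these, $j\in G(M_{e_i},2^k)$. By Lemma 2.4(b), $L_k$ learns $f$, and the claim is proved.

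Let $f\in\mathcal S_b$. The set $C_k$ contains a correct candidate on $f$ whenever $f$ has an index $\le k$, and also whenever $L_{k+1}$ learns $f$. Starting from any sufficiently large $k$, downward induction with the claim gives
$$\text{if }2^k\ge2b+2,\text{ then }I_k\text{ is not overloaded on }f\text{ and }L_k\text{ learns }f.\tag{3}$$

(a): Take the least $k$ with $2^k\ge2b+2$. By (3), $L_k$ learns $\mathcal S_b$, and it makes at most $6\cdot2^k<24(b+1)$ guesses.

(b): Let $f\in\bigcup_b\mathcal S_b$. By (3) there is a least number $k(f)$ such that no block $I_k$ with $k\ge k(f)$ is overloaded on $f$. Using the second assumption of the claim, the downward induction continues as far as $k(f)$. So $L_{k(f)}$ learns $f$.

For a string $\sigma$, let $k(\sigma)$ be the least $k$ such that no $I_l$ with $k\le l\le|\sigma|$ is overloaded on $\sigma$. This number is computable from $\sigma$ and equals $k(f)$ for almost all $\sigma\preceq f$. Hence the learner that outputs $L_{k(\sigma)}(\sigma)$, with "?" replaced by $0$, learns $f$. $\square$

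If a learner makes $o(e)$ mind changes on $f$, then for every $\varepsilon>0$ there is a $b$ such that it makes at most $\varepsilon e+b$. Theorem 4.1 thus gives a new characterization of EX.

**Corollary 4.2.** *A class $\mathcal S$ is in EX if and only if some $M$ learns $\mathcal S$ from trees in such a way that for each $f\in\mathcal S$, the number of mind changes of $M_e$ on $f$ is $o(e)$ as $e$ runs through the indices that isolate $f$. Moreover, $\mathrm{TEX}_h\subseteq\bigcup_n\mathrm{EX}_n$ for every function $h$ with $h(e)=o(e)$.*

## 5. Linearly many mind changes and team learning

We now show that $o(e)$ cannot be weakened. A learner *$\mathrm{BC}^a$-learns* $f$ if on almost all prefixes of $f$ it outputs a program that is undefined or differs from $f$ at no more than $a$ places [5].

The proof uses two known ideas. As in [11, Theorem 8.1], we arrange that no small index isolates the target. To do this at the cost of few mind changes, we approximate a limit superior by a rational number, as is done for approximate solutions of the halting problem; see [2, Theorem 3.1(c)] and the references there. The numbering $\varphi$ can again be any acceptable numbering.

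**Theorem 5.1.** *Let $h$ be a nondecreasing recursive function with $\limsup_e h(e)/e>0$. Then there is a class $\mathcal S\in\mathrm{TEX}_h$ of $\{0,1\}$-valued functions such that for every $a\in\mathbb N$, no finite team $\mathrm{BC}^a$-learns $\mathcal S$.*

**Proof.** Choose a rational $\varepsilon>0$ such that $h(n)\ge8\varepsilon n$ for infinitely many $n$. Let $A$ be an infinite recursive set of such numbers $n$ in which every member satisfies $\varepsilon n\ge1$ and is at least twice its predecessor.

Say that a program $e$ *rejects* a binary string $\tau$ if, read as a strongly recursive index, it declares within $|\tau|$ steps that some prefix of $\tau$ is outside its tree. This relation is decidable and is preserved when $\tau$ is extended. Let $r_n(\tau)$ be the number of $e<n$ that reject $\tau$. Call $\tau$ *$n$-saturated* if $r_n(\tau')=r_n(\tau)$ for all binary $\tau'\succeq\tau$. Then
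$$\text{no }e<n\text{ isolates a }\{0,1\}\text{-valued function that extends an }n\text{-saturated string.}\tag{4}$$
To see this, let $\tau$ be $n$-saturated, and let $e<n$ be a strongly recursive index of a tree $T$ that has a $\{0,1\}$-valued branch $f\succeq\tau$. Then $e$ does not reject $\tau$, so by saturation it rejects no binary extension of $\tau$. If some binary $\rho\succeq\tau$ were outside $T$, then $e$ would reject $\rho0^s$ for large $s$. So $T$ contains all binary extensions of $\tau$, and $f$ is not isolated on $T$.

For binary $\sigma$ let
$$\mu(\sigma)=\limsup_{n\in A}\ \frac1n\max\{r_n(\tau):\tau\succeq\sigma\text{ binary}\},$$
and let $\mu^*$ be the infimum of all these values. Choose a rational $q$ with $q<\mu^*<q+\varepsilon$ and a binary string $\sigma_0$ with $\mu(\sigma_0)<q+\varepsilon$. After removing finitely many members from $A$, we have $r_n(\tau)<(q+\varepsilon)n$ for all $n\in A$ and all binary $\tau\succeq\sigma_0$.

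For $n\in A$, an *$n$-mark* is a binary string $\tau\succeq\sigma_0$ such that $|\tau|\ge n$, $r_n(\tau)>qn$, and either $|\tau|=n$ or $r_n(\tau)>r_n(\tau^-)$. Being an $n$-mark is decidable. Distinct $n$-marks along one function have distinct values of $r_n$, and these values lie between $qn$ and $(q+\varepsilon)n$. Therefore
$$\text{every function extends at most }\varepsilon n+1\le2\varepsilon n\text{ many }n\text{-marks.}\tag{5}$$
Furthermore,
$$\text{every binary }\sigma\succeq\sigma_0\text{ is extended by an }n\text{-saturated }n\text{-mark for some }n\in A.\tag{6}$$
Indeed, $\mu(\sigma)>q$, so there is an $n\in A$ with $n\ge|\sigma|$ for which the maximum of $r_n$ over the binary extensions of $\sigma$ exceeds $qn$. Among the extensions of length at least $n$ that attain this maximum, a shortest one is an $n$-saturated $n$-mark.

Let $\mathcal S$ consist of all $\{0,1\}$-valued $f$ for which there are $n\in A$, an $n$-saturated $n$-mark $\tau$ and a number $j$ with
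$$\tau1^j0\preceq f=\varphi_j.$$

*The class $\mathcal S$ is in $\mathrm{TEX}_h$.* Let $P_e(\sigma)$ be the set of all $j$ such that $\tau1^j0\preceq\sigma$ for some $n$-mark $\tau$ with $n\in A$ and $n\le e$. Let $Q_e(\sigma)$ consist of those $j\in P_e(\sigma)$ for which no computation $\varphi_j(x)$ with $x<|\sigma|$ halts within $|\sigma|$ steps with a value other than $\sigma(x)$. The learner $M_e$ outputs the usual amalgamation [5,6] of $Q_e(\sigma)$. This is a program, depending only on that set, which runs all its members in parallel and returns the first value found.

If $A$ has no member $\le e$, then $M_e$ makes no mind change. Otherwise let $m$ be the largest such member. By (5) and the growth of $A$, at most $4\varepsilon m$ numbers enter $P_e$ along any function. Each of them enters $Q_e$ at most once and leaves it at most once. So the number of mind changes is at most $8\varepsilon m\le h(m)\le h(e)$.

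Let $f\in\mathcal S$ be witnessed by $n,\tau,j$, and let $e$ isolate $f$. By (4) we have $e\ge n$. Hence the final set $Q_e$ along $f$ contains $j$. It contains no program that halts anywhere with a value different from that of $f$. So its amalgamation computes $f$.

*No finite team $\mathrm{BC}^a$-learns $\mathcal S$.* Fix a team and a number $a$. A binary string $\zeta$ *refutes $L$ beyond $\rho$* if there is an $\eta$ with $\rho\preceq\eta\preceq\zeta$ such that $L(\eta)\in\mathbb N$ and $\varphi_{L(\eta)}(x)\downarrow\ne\zeta(x)$ for more than $a$ numbers $x<|\zeta|$. This relation is recursively enumerable.

Start from $\sigma_0$ and consider the team members in turn. For each member, pass to a binary extension beyond which it is not refuted by any string, if there is such an extension. We obtain a binary $\sigma\succeq\sigma_0$ such that each member $L$ is of one of two types:

(i) no string refutes $L$ beyond $\sigma$;

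(ii) for every binary $\rho\succeq\sigma$, some string refutes $L$ beyond $\rho$.

On binary extensions $\eta$ of $\sigma$, a member of type (i) outputs only "?" or programs with finite domain. Otherwise we could extend $\eta$ so as to contradict the program at $a+1$ places. Such a member therefore $\mathrm{BC}^a$-learns no $\{0,1\}$-valued function that extends $\sigma$.

By (6), fix $n\in A$ and an $n$-saturated $n$-mark $\tau\succeq\sigma$. For each $j$, build a function $g_j$ by starting with $\tau1^j0$ and repeating the following forever: append $0$, and then for each member of type (ii), search for a string that refutes it beyond the current string and pass to that string. All searches succeed. So $g_j$ is total, $\{0,1\}$-valued and recursive uniformly in $j$, and no member of type (ii) $\mathrm{BC}^a$-learns it. By the Recursion Theorem, $g_j=\varphi_j$ for some $j$. This function is in $\mathcal S$, and no member of the team learns it. $\square$

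Corollary 4.2 and Theorem 5.1 together give the announced dichotomy.

**Corollary 5.2.** *Let $\varphi$ be a Kolmogorov numbering and let $h$ be nondecreasing and recursive. The following conditions are equivalent.*

(a) *$h(e)=o(e)$.*

(b) *Every class in $\mathrm{TEX}_h$ is in $\mathrm{EX}_n$ for some $n$.*

(c) *$\mathrm{TEX}_h\subseteq\mathrm{EX}$.*

(d) *Every class in $\mathrm{TEX}_h$ is $\mathrm{BC}^a$-learned by some finite team for some $a\in\mathbb N$.*

**Proof.** The implication (a)$\Rightarrow$(b) is part of Corollary 4.2, and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate. Theorem 5.1 gives (d)$\Rightarrow$(a). $\square$

**Remark 5.3.** Some assumption on the numbering is needed in Corollary 5.2. Move each program $e$ to position $2^e$ and fill the other positions with the empty function. The result is an acceptable numbering in which the class from Theorem 5.1 for $h(e)=e$ is learnable from trees with logarithmically many mind changes.

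**Remark 5.4.** Every class in $\mathrm{TEX}\setminus\mathrm{EX}$ lies outside BC, that is, $\mathrm{TEX}\cap\mathrm{BC}=\mathrm{EX}$. This follows quickly from [11, Theorem 3.3], which provides for each $\mathcal S\in\mathrm{BC}$ a uniformly strongly recursive sequence of trees such that every $f\in\mathcal S$ is on exactly one of them and is isolated there. An index $e$ of that tree can be found in the limit from $f$. If $M$ learns $\mathcal S$ from trees, then running $M_e$ for the current approximation to $e$ EX-learns $\mathcal S$.
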